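\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Au}{{\bf (A.1)}}
\newcommand{\Ad}{{\bf (A.2)}}
\newcommand{\Bu}{{\bf (B.1)}}
\newcommand{\Bd}{{\bf (B.2)}}
\newcommand{\Wc}{{\bf (W)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\invH}{H^{\leftarrow}}
\newcommand{\est}{\hat{\theta}_n(\alpha)}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\egl}{\stackrel{d}{=}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\proof}{\noindent{\bf Proof: }}

\newtheorem{Theo}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{Necessary and sufficient conditions for the asymptotic normality
of linear estimators of the Weibull tail-coefficient}
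\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study the estimators of the Weibull tail-coefficient which are linear
combinations of log-spacings of upper order statistics. Gardes and Girard
proved their asymptotic normality for weights generated by a smooth score
function and for $o(\log^2 n)$ order statistics. Here, the weights are arbitrary
real numbers and the intermediate sequence is arbitrary. We give three
conditions which imply the conclusion of their theorem, and which are also
necessary when the weights are nonnegative or the distribution is smooth. The
limit laws, Gaussian or not, are determined. A Berry--Esseen bound, uniform in
the weights, is proved together with a matching lower bound for its
distribution-dependent term. This characterizes the distributions for which the
central limit theorem holds throughout the family. Three estimators illustrate
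the results.\\

\noindent{\bf Keywords}: Weibull tail-coefficient, order statistics,
L-statistics, von Mises condition, Berry--Esseen bound.
\end{abstract}

\section{Introduction}
\label{intro}

The Weibull, Gaussian, gamma and logistic distributions share a common feature.
If $F$ denotes the cumulative distribution function, then the cumulative hazard
function $H=-\log(1-F)$ satisfies, for some $\theta>0$,
$$
\lim_{t\to\infty} H(xt)/H(t)=x^{1/\theta}\quad\mbox{for all } x>0.
$$
One then says that $F$ has a Weibull tail, with Weibull tail-coefficient
$\theta$. See~\cite{BeirTeug} for applications to insurance. The coefficient can
be estimated from record values~\cite{Berred} or from the $k_n$ largest
observations~\cite{BRO,BeirBro,BTV,Girard}, where $(k_n)$ is an intermediate
sequence, that is, $k_n\to\infty$ and $k_n/n\to0$.

Let $X_{1,n}\leq\dots\leq X_{n,n}$ be the order statistics of $n$ independent
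observations from $F$. Gardes and Girard~\cite{GG08} introduced the family
\begin{equation}
\label{deftheta}
\est=\frac{1}{D_n}\sum_{i=1}^{k_n-1}\alpha_{i,n}
\bigl(\log X_{n-i+1,n}-\log X_{n-k_n+1,n}\bigr),
\end{equation}
where $D_n=\sum_{i=1}^{k_n-1}\alpha_{i,n}(\log\log(n/i)-\log\log(n/k_n))$.
Their weights are $\alpha_{i,n}=W(i/k_n)+\varepsilon_{i,n}$. The score function
$W$ is continuously differentiable, with $|W(x)|\leq Mx^{-q}$ and
$|W'(x)|\leq Mx^{-p-q}$ for some $q<1/2$ and $p<1$. Under a second order
condition with rate function $b$, their Theorem~1 states that
$k_n^{1/2}(\est-\theta)$ has a Gaussian limit with mean $\lambda$ if
\begin{equation}
\label{condGG}
k_n^{1/2}b(\log n)\to\lambda,\qquad k_n^{1/2}/\log n\to0,\qquad
k_n^{1/2}\max_i|\varepsilon_{i,n}|\to0.
\end{equation}
The second of these conditions is known to be superfluous for some particular
weights. See~\cite{GG06,HCG} for constant weights and~\cite{DGGG} for the mean
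of the rescaled log-spacings. A bias-reduced estimator is also studied
in~\cite{DGGG}, kernel estimators in~\cite{GBW} and generalized means
in~\cite{HCG}. These works give sufficient conditions for estimators of a
prescribed form.

Necessary and sufficient conditions are available for some other L-statistics.
Hecker~\cite{Hecker} treats arbitrary weights for a uniform sample, while Mason
and Shorack~\cite{MS} treat general distributions and regularly varying scores.
In this paper, the weights in~(\ref{deftheta}) are any non-random real numbers
such that $D_n\neq0$, and $F$ is not specified. We determine what asymptotic
normality requires of the weights, of $(k_n)$ and of $F$.

Our method borrows from earlier work. The linearization of L-statistics through
R\'enyi's representation goes back to Chernoff, Gastwirth and Johns~\cite{CGJ}.
Boucheron and Thomas~\cite{BT} combined this representation with the Poincar\'e
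inequality to study the Hill estimator. We add a weighted Hardy inequality, in
the spirit of~\cite{Muck}, to bound the remainder uniformly in the weights, and
we prove that the resulting bound can be reversed.

The three theorems are stated in Section~\ref{main}. In Section~\ref{comp}, they
are applied to score functions, which recovers the theorem of~\cite{GG08}, and
then to three estimators. Section~\ref{preuves} contains the proofs.

\section{Asymptotic normality}
\label{main}

We always assume $F(0)<1$, and we set $\est=0$ if $X_{n-k_n+1,n}\leq0$. Let
$\invH(t)=\inf\{x:\ H(x)\geq t\}$ and $K_\rho(x)=\int_1^xu^{\rho-1}du$. The
assumptions made on $F$ in~\cite{GG08} are:
\begin{description}
\item[(A.1)] $\invH(t)=t^\theta\ell(t)$, with $\theta>0$ and $\ell$ slowly
varying.
\item[(A.2)] There are $\rho\leq0$ and a function $b$ tending to $0$ such that,
for every $x_0>1$,
$\log(\ell(xt)/\ell(t))=(1+o(1))\,b(t)K_\rho(x)$ as $t\to\infty$, uniformly in
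$x\in[1,x_0]$.
\end{description}
Uniformity up to $x=1$ is explicit in~\cite{GG06,DGGG}, and it is used in the
proof of Lemma~1 of~\cite{GG08}. The case $b=0$ is allowed. We write
$b_n=b(\log(n/k_n))$.

The function $g=\log\invH$ is finite and nondecreasing on $(H(0),\infty)$. Let
$g'$ be its upper right derivative and let $\vartheta(t)=tg'(t)$. We shall also
meet two conditions which involve no rate of convergence:
\begin{description}
\item[(B.1)] $g$ is locally absolutely continuous near infinity and
$\vartheta(t)\to\theta>0$.
\item[(B.2)] \Bu\ holds, $\vartheta$ is locally absolutely continuous near
infinity, and $\int_t^{t+1}\vartheta'(s)^2ds\to0$ as $t\to\infty$.
\end{description}
Conditions \Au\ and \Ad\ imply \Bu, see Lemma~\ref{lemsecond}. When $H$ is twice
continuously differentiable with $H'>0$, one has, at $x=\invH(t)$,
$$
\vartheta(t)=\frac{H(x)}{xH'(x)},\qquad
\frac{\vartheta'(t)}{\vartheta(t)}=\frac{1-\vartheta(t)}{t}
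-\frac{H''(x)}{H'(x)^2}.
$$
Thus \Bd\ is a mean-square version of von Mises' condition $H''/H'^2\to0$. It
holds for the Weibull, Gaussian, gamma, Benktander~II, logistic and Gumbel
distributions.

A summation by parts gives
\begin{equation}
\label{abel}
\est=\sum_{j=1}^{k_n-1}c_{j,n}\,j\log(n/j)
\bigl(\log X_{n-j+1,n}-\log X_{n-j,n}\bigr),
\end{equation}
where
$$
c_{j,n}=\frac{A_{j,n}}{j\log(n/j)D_n},\qquad
A_{j,n}=\alpha_{1,n}+\dots+\alpha_{j,n}.
$$
Our conditions on the weights involve only the two numbers
$$
s_n=\Bigl(\sum_{j=1}^{k_n-1}c_{j,n}^2\Bigr)^{1/2}\quad\mbox{and}\quad
m_n=\max_{1\leq j<k_n}|c_{j,n}|.
$$

\begin{Theo}
\label{normalite}
Assume \Au\ and \Ad. Let $(k_n)$ be any intermediate sequence, let the weights be
arbitrary, and let $\lambda\in\R$, $v>0$. If
\begin{equation}
\label{cond}
k_ns_n^2\to v,\qquad k_n^{1/2}m_n\to0\qquad\mbox{and}\qquad
k_n^{1/2}b_n\to\lambda,
\end{equation}
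then
\begin{equation}
\label{clt}
k_n^{1/2}(\est-\theta)\tod\N(\lambda,\theta^2v).
\end{equation}
Conversely, (\ref{clt}) implies~(\ref{cond}) in each of the following cases:
\begin{description}
\item[(a)] all the $A_{j,n}$ are nonnegative, as happens for nonnegative weights;
\item[(b)] \Bd\ holds;
\item[(c)] at least one of the sequences $(k_n^{1/2}s_n)$ and $(k_n^{1/2}b_n)$ is
bounded.
\end{description}
\end{Theo}
Corollary~\ref{coroscore} below shows that this contains Theorem~1
of~\cite{GG08}. We do not claim the converse outside cases (a)--(c).

The second theorem covers all rates of convergence and all limit laws. Let
$E_1,E_2,\dots$ be independent standard exponential variables, and let $N$ be a
standard Gaussian variable independent of them. Put $S_j=\sum_{p=j}^nE_p/p$ and
$T_n=\log(n/k_n)-1$. We center the estimator at the non-random quantity
\begin{equation}
\label{center}
\theta_n=\sum_{j=1}^{k_n-1}c_{j,n}\log(n/j)\,\E\, g'(\max(S_j,T_n)),
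\end{equation}
which is the expectation of a truncated version of $\est$.

\begin{Theo}
\label{limites}
Let $(k_n)$ be an intermediate sequence. Assume either \Bd, or \Au, \Ad\ and
$k_n^{1/2}b_n=O(1)$. Then, for arbitrary weights,
\begin{equation}
\label{expansion}
\est-\theta_n\egl\theta\sum_{j=1}^{k_n-1}c_{j,n}(E_j-1)+o_P(s_n).
\end{equation}
Moreover:
\begin{description}
\item[(i)] Arrange the $c_{j,n}/s_n$ by decreasing absolute value. Along any
subsequence on which the $j$th of them has a limit $a_j$ for every $j$,
$$
\frac{\est-\theta_n}{\theta s_n}\tod
Z_a=\Bigl(1-\sum_{j\geq1}a_j^2\Bigr)^{1/2}N+\sum_{j\geq1}a_j(E_j-1).
$$
\item[(ii)] $\est$ has a nondegenerate Gaussian limit, for some centering and
scaling, if and only if $m_n/s_n\to0$.
\item[(iii)] Under the second set of assumptions, $m_n/s_n\to0$ implies
$\theta_n=\theta+b_n+o(s_n)$.
\end{description}
\end{Theo}

The last theorem measures the error of the Gaussian approximation and shows that
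\Bd\ cannot be weakened. Fix $\theta>0$ and define
$$
\delta(\tau)=\sup_{t\geq\tau}|\vartheta(t)-\theta|
+\sup_{t\geq\tau}\Bigl(\int_t^{t+1}s^2g''(s)^2ds\Bigr)^{1/2}
$$
if $\tau>H(0)$ and $g$ has a locally absolutely continuous derivative on
$[\tau,\infty)$. Otherwise, set $\delta(\tau)=\infty$. Since
$sg''(s)=\vartheta'(s)-\vartheta(s)/s$, condition \Bd\ is equivalent to
$\delta(\tau)\to0$. With $\Phi$ the standard Gaussian distribution function, let
\begin{align*}
d_n(\alpha)&=\inf_{y\in\R}\ \sup_{x\in\R}
\bigl|\Prob(\est-y\leq\theta s_nx)-\Phi(x)\bigr|,\\
\Delta(\tau)&=\lim_{\epsilon\downarrow0}\ \sup\bigl\{d_n(\alpha):\
\log(n/k_n)\geq\tau,\ m_n\leq\epsilon s_n\bigr\}.
\end{align*}
The last supremum is taken over all $n$, all $k_n\geq2$ and all weights. In
words, $\Delta(\tau)$ is the worst error which remains when each coefficient
$c_{j,n}$ is negligible and at most a fraction $e^{-\tau}$ of the sample is used.

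\begin{Theo}
\label{berry}
There is an absolute constant $C$ such that the following holds for every
$\theta>0$ and every distribution function $F$ with $F(0)<1$.
\begin{description}
\item[(i)] If $k_n\geq2$, $T_n\geq1$ and $\delta(T_n)<\infty$, then, for all
weights,
$$
\sup_{x\in\R}\bigl|\Prob(\est-\theta_n\leq\theta s_nx)-\Phi(x)\bigr|
\leq C\Bigl(\frac{1}{s_n^3}\sum_{j=1}^{k_n-1}|c_{j,n}|^3
+\frac{\delta(T_n)}{\theta}\Bigr).
$$
\item[(ii)] For all $\tau\geq\max\{10,H(0)+2\}$,
$$
C^{-1}\min\{1,\delta(\tau+2)/\theta\}\leq\Delta(\tau)
\leq C\,\delta(\tau-1)/\theta.
$$
\item[(iii)] \Bd\ holds if and only if $d_n(\alpha)\to0$ for every intermediate
sequence and all weights such that $m_n/s_n\to0$.
\end{description}
\end{Theo}
No regularity of $F$, not even continuity, is assumed in (ii) and (iii). For a
Weibull distribution, $\delta(\tau)\sim\theta/\tau$, so that $\Delta(\tau)$ is
exactly of order $1/\tau$.

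Neither of \Ad\ and \Bd\ implies the other. If
$\vartheta(t)=\theta+t^{-1}\sin t$, then \Bd\ holds, but \Ad\ fails because
$\vartheta-\theta$ keeps changing sign. If
$\vartheta(t)=\theta+t^{-1}+t^{-2}\sin(t^4)$, then \Ad\ holds with $b(t)=1/t$,
but \Bd\ fails. By (iii), this second example shows that the condition
$k_n^{1/2}b_n=O(1)$ cannot simply be deleted from Theorem~\ref{limites}.

\section{Comparison of three estimators}
\label{comp}

We begin with weights associated with a score function. Following~\cite{GG08},
let
$$
\mu(W)=\int_0^1W(x)\log(1/x)dx,\quad
\sigma^2(W)=\int_0^1\!\!\int_0^1W(x)W(y)\frac{\min(x,y)-xy}{xy}dxdy.
$$
With the convention $\alpha_{k_n,n}=0$, our only requirement is:
\begin{description}
\item[(W)] The step function $x\mapsto\alpha_{\lceil k_nx\rceil,n}$ converges in
$L^2(0,1)$ to a function $W$ such that $\mu(W)\neq0$.
\end{description}

\begin{Coro}
\label{coroscore}
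Let $(k_n)$ be any intermediate sequence, assume \Wc, and put
$v=\sigma^2(W)/\mu^2(W)$.
\begin{description}
\item[(i)] Under \Au\ and \Ad, $k_n^{1/2}(\est-\theta)\tod\N(\lambda,\theta^2v)$
if and only if $k_n^{1/2}b_n\to\lambda$.
\item[(ii)] Under \Bu\ alone, $\theta_n\to\theta$ and
$k_n^{1/2}(\est-\theta_n)\tod\N(0,\theta^2v)$.
\end{description}
\end{Coro}
Let $W$ be continuous almost everywhere, with $\mu(W)\neq0$ and
$|W(x)|\leq Mx^{-q}$ for some $0\leq q<1/2$. By dominated convergence, the weights
$W(i/k_n)+\varepsilon_{i,n}$ satisfy \Wc\ as soon as
$k_n^{-1}\sum_i\varepsilon_{i,n}^2\to0$. Besides, (\ref{condGG}) implies
$\log(n/k_n)\sim\log n$, hence $k_n^{1/2}b_n\to\lambda$ by~(\ref{regb}) below.
The theorem of~\cite{GG08} is therefore a special case of (i). Part (ii) shows
that the second order condition serves only to locate the center. It also shows
that \Bd, which is necessary for the family as a whole, is not necessary for each
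of its members.

\subsection{Hill type estimator}

The estimator $\hat\theta_n^H$ of~\cite{BTV} corresponds to $\alpha_{i,n}=1$.
Then $W=1$ and $v=1$. Under \Au\ and \Ad, it follows that
$k_n^{1/2}(\hat\theta_n^H-\theta)\tod\N(\lambda,\theta^2)$ if and only if
$k_n^{1/2}b_n\to\lambda$. In this example, sufficiency was already
known~\cite{Girard,GG06,HCG}.

\subsection{Zipf estimator}

The estimator $\hat\theta_n^Z$ of~\cite{GG08} is the slope of the least squares
line through the points $(\log\log(n/i),\log X_{n-i+1,n})$, $1\leq i<k_n$.

\begin{Coro}
\label{corozipf}
Assume \Au\ and \Ad, and let $(k_n)$ be any intermediate sequence. Then
$k_n^{1/2}(\hat\theta_n^Z-\theta)\tod\N(\lambda,2\theta^2)$ if and only if
$k_n^{1/2}b_n\to\lambda$.
\end{Coro}
Corollary~2 of~\cite{GG08} requires $\lambda=0$ and
$k_n^{1/2}\log^2(k_n)/\log n\to0$. For a Weibull sample, it thus yields rates
slower than $\log n$, whereas every $k_n=o(n)$ tending to infinity is now
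allowed.

\subsection{Power-weighted estimator}

Let $\hat\theta_n^{(q)}$ be the estimator with weights
$\alpha_{i,n}=(i/k_n)^{-q}$. For $0\leq q<1/2$, Corollary~\ref{coroscore} applies
with $v=(1-q)^2/(1-2q)$. The next result describes the range $1/2\leq q<1$, which
is excluded in~\cite{GG08}.

\begin{Coro}
\label{coropower}
Assume \Au\ and \Ad, and let $(k_n)$ be an intermediate sequence such that
$k_n^{1/2}b_n=O(1)$. Then
$$
2\left(\frac{k_n\log n}{\log(k_n)\log(n/k_n)}\right)^{1/2}
(\hat\theta_n^{(1/2)}-\theta)\tod\N(0,\theta^2).
$$
If $1/2<q<1$, then, with $w_j=j^{-1}\sum_{i=1}^ji^{-q}$,
$$
\frac{k_n^{1-q}\log n}{(1-q)^2\log(n/k_n)}(\hat\theta_n^{(q)}-\theta)
\tod\theta\sum_{j\geq1}w_j\bigl(E_j-j\log(1+1/j)\bigr),
$$
and this limit is not Gaussian.
\end{Coro}
A similar transition from Gaussian limits to series of exponential variables is
known for generalized Hill estimators of the extreme-value index~\cite{DLD}.

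\section{Proofs}
\label{preuves}

The index $n$ is dropped from $k_n$, $T_n$, $D_n$ and the arrays, and we set
$\alpha_j=c_j=0$ for $j\geq k$. The letter $C$ denotes absolute constants. Put
$L_j=\log(n/j)$ and $L=L_k$, and assume $T=L-1\geq1$. By R\'enyi's
representation, we may take $X_{n-j+1,n}=\invH(S_j)$ for all $j$.

For a bounded Borel function $h$ on $[T,\infty)$, let $h_T(s)=h(\max(s,T))$ and
$$
Y_j(h)=jL_j\int_{S_{j+1}}^{S_j}h_T(s)ds,\qquad
\Theta(h)=\sum_{j<k}c_jY_j(h).
$$
If $g$ is Lipschitz on $[T,\infty)$, then~(\ref{abel}) gives
\begin{equation}
\label{trunc}
\est=\Theta(g')\quad\mbox{on the event }\{S_k>T\}.
\end{equation}
We write $\iota(s)=1/s$. We often use the elementary inequality
\begin{equation}
\label{ratio}
t/s\leq1+|s-t|\qquad(s\geq1,\ t>0).
\end{equation}
Finally, let $G$ be a Lipschitz function of $(E_1,\dots,E_n)$, and let $\E_p$
denote integration with respect to $E_p$ only. The Efron--Stein inequality and
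the Poincar\'e inequality for the exponential distribution~\cite{BL} state that
\begin{equation}
\label{poincare}
\Var G\leq\sum_{p=1}^n\E(G-\E_pG)^2\leq4\sum_{p=1}^n\E(\partial_pG)^2.
\end{equation}
The first lemma collects some facts on exponential order statistics.

\begin{Lem}
\label{lemexp}
Let $f_j$ be the density of $S_j$.
\begin{description}
\item[(i)] $0\leq\E S_j-L_j\leq1/j$, $\ \E(S_j-L_j)^2\leq3/j$ and
$\E(S_j-L_j)^4\leq C$. In particular, $\Prob(S_k\leq T)\leq3/k$.
\item[(ii)] $\sum_{j\leq p}f_j(s)\leq2p\,e^{-|s-L_p|}$ for $1\leq p\leq n$ and
$s>0$.
\item[(iii)] $\E Y_j(h)=L_j\E h_T(S_j)$. In particular,
$\theta_n=\E\,\Theta(g')$.
\end{description}
\end{Lem}
\proof
(i) The mean of $S_j$ is $\sum_{p=j}^n1/p$, its variance is
$\sum_{p=j}^np^{-2}\leq2/j$, and its fourth cumulant is $6\sum_{p=j}^np^{-4}$.

(ii) Let $M$ be binomial with parameters $(n,e^{-s})$, and let
$y=\E M=pe^{L_p-s}$. Then $f_j(s)=j\Prob(M=j)$. The sum is therefore at most $y$.
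It is also at most $p(p+1)\E(1/(M+1))\leq2p^2/y$.

(iii) We have $Y_j(h)=L_j\int_0^{E_j}h_T(S_{j+1}+y/j)dy$, and $E_j$ is
independent of $S_{j+1}$. Hence
$\E Y_j(h)=L_j\int_0^\infty e^{-y}\E h_T(S_{j+1}+y/j)dy=L_j\E h_T(S_j)$.
\CQFD

\noindent The second lemma deals with the denominator of the estimator.

\begin{Lem}
\label{lemnu}
For $j<k$, let $\nu_j=jL_j\log(L_j/L_{j+1})$. Then $\sum_jc_j\nu_j=1$ and
$|\nu_j-1|\leq1/(2j)$. Consequently $|\sum_jc_j-1|\leq s_n$, and
$\sum_jc_j-1=o(s_n)$ if $m_n/s_n\to0$.
\end{Lem}
\proof
Summation by parts gives $D=\sum_jA_j\log(L_j/L_{j+1})$, which is the first
identity. Let $y=L_j-L_{j+1}=\log(1+1/j)$. Since $L_{j+1}\geq2$,
$$
1-1/(2j)\leq jy\leq\nu_j\leq jy(1+y/L_{j+1})\leq1+1/(2j).
$$
Hence $|\sum_jc_j-1|\leq\sum_j|c_j|/(2j)$. By the Cauchy--Schwarz inequality, this
is at most $s_n$, and at most $Jm_n+s_nJ^{-1/2}$ for every integer $J\geq1$.
\CQFD

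\noindent The next lemma is the main step. Its bound depends on the weights only
through~$s_n$.

\begin{Lem}
\label{lemgrad}
Let $h$ be locally absolutely continuous on $[T,\infty)$. Suppose that
$|th(t)-\theta|\leq\delta$ and $\int_t^{t+1}s^2h'(s)^2ds\leq\delta^2$ for all
$t\geq T$. Then $G=\Theta(h)-\theta\sum_jc_jE_j$ satisfies
$$
\sum_{p=1}^n\E(\partial_pG)^2\leq C\delta^2s_n^2.
$$
\end{Lem}
\proof
The function $G$ is Lipschitz because $h$ is bounded. Since $\partial_pS_j$ equals
$1/p$ for $j\leq p$ and $0$ otherwise,
\begin{equation}
\label{grad}
\partial_pG=c_p\bigl(L_ph_T(S_p)-\theta\bigr)+\frac1p\sum_{j<p}c_j\zeta_j,
\end{equation}
where $\zeta_j=jL_j(h_T(S_j)-h_T(S_{j+1}))$ for $j<k$, and $\zeta_j=0$ for
$j\geq k$. Let $\psi(s)=s^2h_T'(s)^2$. This function vanishes below $T$, and its
integral over any interval of length one is at most $\delta^2$.
By~(\ref{ratio}),
\begin{equation}
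\label{psi}
t^2h_T'(s)^2\leq(1+|s-t|)^2\psi(s)\qquad(t>0).
\end{equation}

Consider the first term of~(\ref{grad}). Let $p<k$ and $x=|S_p-L_p|$. The interval
between $L_p$ and $S_p$ is covered by at most $1+x$ intervals of length one.
Thus~(\ref{psi}) gives
$$
|L_ph_T(S_p)-\theta|\leq\delta+L_p|h_T(S_p)-h_T(L_p)|\leq\delta+\delta(1+x)^2.
$$
By Lemma~\ref{lemexp}(i), the mean squares of the first terms add up to at most
$C\delta^2s_n^2$.

We turn to the $\zeta_j$. The Cauchy--Schwarz inequality yields
$$
\zeta_j^2\leq L_j^2E_j\int_0^{E_j}h_T'(S_{j+1}+y/j)^2dy.
$$
Now $\E(E_j{\bf 1}_{\{E_j>y\}})=(1+y)e^{-y}\leq2e^{-y/2}$. Let $J<k$ be a positive
integer. For $J\leq j<2J$, the change of variable $y=jx$ gives
$$
\E\zeta_j^2\leq4J\int_0^\infty e^{-Jx/2}L_J^2\,\E\bigl[h_T'(S_{j+1}+x)^2\bigr]dx.
$$
Since $2J\leq n$, Lemma~\ref{lemexp}(ii) shows that
$\sum_{j<2J}f_{j+1}(s)\leq8Je^{-|s-L_J|}$. Together with~(\ref{psi}), this bounds
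$\sum_{J\leq j<2J}\E\zeta_j^2$ by
$$
32J^2\int_0^\infty e^{-Jx/2}(1+x)^2
\int_0^\infty e^{-|s-L_J|}(1+|s-L_J|)^2\psi(s+x)\,ds\,dx.
$$
Splitting the inner integral into intervals of length one shows that it is at most
$C\delta^2$. Hence $\sum_{J\leq j<2J}\E\zeta_j^2\leq C\delta^2J$. Summing over
$J=1,2,4,\dots$, we get $\sum_{j<p}j^{-1/2}\E\zeta_j^2\leq C\delta^2p^{1/2}$ for
all $p$. A last application of the Cauchy--Schwarz inequality gives
\begin{align*}
\sum_{p}\E\Bigl(\frac1p\sum_{j<p}c_j\zeta_j\Bigr)^2
&\leq\sum_p\frac1{p^2}\Bigl(\sum_{j<p}j^{1/2}c_j^2\Bigr)
\Bigl(\sum_{j<p}j^{-1/2}\E\zeta_j^2\Bigr)\\
&\leq C\delta^2\sum_jj^{1/2}c_j^2\sum_{p>j}p^{-3/2}\leq2C\delta^2s_n^2,
\end{align*}
which completes the proof.
\CQFD

\noindent We first apply this bound to the exact Weibull case.

\begin{Lem}
\label{lemweibull}
$\E\bigl(\Theta(\iota)-\sum_jc_jE_j\bigr)^2\leq Cs_n^2/T^2$, and
$\E|\Theta(\iota)-1|\leq Cs_n$.
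\end{Lem}
\proof
Lemma~\ref{lemgrad} applies to $\iota$ with $\theta=1$ and $\delta=1/T$.
By~(\ref{poincare}), the variance of $\Theta(\iota)-\sum_jc_jE_j$ is at most
$Cs_n^2/T^2$. To bound its mean, let $V_j=\max(S_j,T)$. Lemma~\ref{lemexp}(iii)
gives
$$
\E Y_j(\iota)-1=-\frac{\E(V_j-L_j)}{L_j}+\E\frac{(V_j-L_j)^2}{L_jV_j}.
$$
As $L_j\geq T+1$, we have $|V_j-L_j|\leq|S_j-L_j|$ and
$0\leq V_j-S_j\leq(S_j-L_j)^2$. Lemma~\ref{lemexp}(i) then yields
$|\E Y_j(\iota)-1|\leq7/(jT)$. Since $\sum_j|c_j|/j\leq2s_n$, the first bound
follows. The second one follows from the first and Lemma~\ref{lemnu}.
\CQFD

\noindent Under the second order condition, $g'$ need not be differentiable. We
therefore compare $F$ with a Weibull distribution of coefficient $\theta+b_n$.

\begin{Lem}
\label{lemsecond}
Assume \Au\ and \Ad. Then \Bu\ holds, and $\beta=\vartheta-\theta$ is either
eventually nonnegative or eventually nonpositive. For every intermediate sequence
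and all weights,
$$
\E\Bigl|\Theta(g')-\theta\sum_jc_jE_j-b_n\Bigr|
=o\bigl(s_n(1+k^{1/2}|b_n|)\bigr).
$$
\end{Lem}
\proof
By \Ad, $\log\ell$ is locally Lipschitz near infinity. Letting $x\downarrow1$ in
\Ad\ gives $\beta(t)=(1+o(1))b(t)$, and \Bu\ follows. Next, evaluate
$\log(\ell(2xt)/\ell(xt))$ by applying \Ad\ at $xt$, and then by applying it twice
at $t$. Since $K_\rho(2x)-K_\rho(x)=x^\rho K_\rho(2)$, we obtain
\begin{equation}
\label{regb}
b(xt)=(1+o(1))x^\rho b(t)\quad\mbox{uniformly in }x\in[1,2].
\end{equation}
This proves the claim on the sign. By iteration, it also gives
$|b(s)|\leq2|b(t)|s/t$ for $s\geq t$ and $t$ large.

It follows that $\beta(L+y)=(1+o(1))b_n$ uniformly in $-1\leq y\leq L^{1/2}$, and
that
$$
|\beta(L+y)-b_n|\leq5|b_n|(1+y/L)\leq10|b_n|yL^{-1/2}\quad\mbox{for }y>L^{1/2}.
$$
Hence there is a sequence $\eta_n\to0$ such that
$$
|\beta(s)-b_n|\leq\eta_n|b_n|(1+|s-L|)\quad\mbox{for all }s\geq T.
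$$
Write $g'=(\theta+b_n)\iota+r$, where $r(s)=(\beta(s)-b_n)/s$. By
Lemma~\ref{lemexp} and~(\ref{ratio}),
\begin{align*}
\E|Y_j(r)|\leq L_j\E|r_T(S_j)|
&\leq\eta_n|b_n|\,\E\bigl[(1+|S_j-L_j|)(1+|S_j-L_j|+\log(k/j))\bigr]\\
&\leq C\eta_n|b_n|(1+\log(k/j)).
\end{align*}
As $\sum_{j<k}(1+\log(k/j))^2\leq Ck$, we get
$\E|\Theta(r)|\leq C\eta_ns_nk^{1/2}|b_n|$. Finally,
$$
\Theta(g')-\theta\sum_jc_jE_j-b_n
=\theta\Bigl(\Theta(\iota)-\sum_jc_jE_j\Bigr)+b_n(\Theta(\iota)-1)+\Theta(r),
$$
and the first two terms are $o(s_n)$ in $L^1$ by Lemma~\ref{lemweibull}.
\CQFD

\noindent The last lemma goes in the opposite direction. It derives the smoothness
of $g$ from the accuracy of the Gaussian approximation.

\begin{Lem}
\label{lemconverse}
There is an absolute constant $\eta_0>0$ with the following property. If
$\tau\geq\max\{10,H(0)+2\}$ and $\Delta(\tau)<\eta\leq\eta_0$, then
$\delta(\tau+2)\leq C\theta\eta$.
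\end{Lem}
\proof
{\it Step 1: test weights.}
Fix $\tau<t_0<\dots<t_r$ and $a\in\R^r$ such that
$\sum_la_l\log(t_l/t_{l-1})\neq0$. Let $i_l=\lfloor ne^{-t_l}\rfloor$ and $k=i_0$.
Choose the weights so that $A_j=a_l$ for $i_l\leq j<i_{l-1}$, and $A_j=0$ for
$j<i_r$. Then $D\to\sum_la_l\log(t_l/t_{l-1})$ and, with probability tending to
one,
$$
D\,\est=\sum_{l=1}^ra_l\bigl(g(S_{i_l})-g(S_{i_{l-1}})\bigr).
$$
Moreover $m_n=O(1/n)$ and, by convergence of Riemann sums,
$$
nD^2s_n^2\to\|a\|^2:=\sum_{l=1}^ra_l^2\omega_l,\qquad
\omega_l=\int_{t_{l-1}}^{t_l}e^ss^{-2}ds.
$$
Thus $m_n/s_n\to0$. As $\log(n/k)\geq\tau$, we have $d_n(\alpha)\leq\eta$ for large
$n$. Consequently, the concentration
$Q_n=\sup_y\Prob(|\est-y|\leq\theta s_n)$ satisfies
\begin{equation}
\label{conc}
|Q_n-(2\Phi(1)-1)|\leq2\eta\quad\mbox{for large }n.
\end{equation}

By Lyapunov's theorem, the variables $n^{1/2}(S_{i_l}-t_l)$ converge jointly to the
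$B(t_l)$, where $B$ is a centered Gaussian process with covariance
$e^{\min(s,t)}-1$. Let $\mathcal D$ be the set of points of $(\tau,\infty)$ at
which $g$ has a finite derivative, denoted by $h$. It has full measure, since $g$ is
monotone. If all the $t_l$ are in $\mathcal D$, the delta method shows that
$\est/(\theta s_n)$, suitably centered, converges to $\N(0,v)$, where
$$
v=\frac{\Var V(a)}{\theta^2\|a\|^2},\qquad
V(a)=\sum_{l=1}^ra_l\bigl(h(t_l)B(t_l)-h(t_{l-1})B(t_{l-1})\bigr).
$$
Then $Q_n\to2\Phi(v^{-1/2})-1$, this limit being $1$ if $v=0$. If $\eta_0\leq1/20$
is small enough, (\ref{conc}) forces $|v-1|\leq\epsilon$, where
$\epsilon=C\eta\leq1/10$. Therefore
\begin{equation}
\label{isom}
\bigl|\Var V(a)-\theta^2\|a\|^2\bigr|\leq\epsilon\theta^2\|a\|^2.
\end{equation}
By continuity, (\ref{isom}) holds for every $a\in\R^r$.

{\it Step 2: $g$ is locally absolutely continuous on $(\tau,\infty)$.}
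Suppose not. The measure $dg$ then has a nonzero singular part. A positive singular
measure has infinite symmetric derivative almost everywhere with respect to itself
\cite[Theorem~7.15]{Rudin}. Hence there is $t_1>\tau$ such that, for all $y>0$,
$$
n^{1/2}\bigl(g(t_1+yn^{-1/2})-g(t_1-yn^{-1/2})\bigr)\to\infty.
$$
Each of the events $\{S_{i_1}\geq t_1+yn^{-1/2}\}$ and
$\{S_{i_1}\leq t_1-yn^{-1/2}\}$ has limiting probability $\Prob(B(t_1)>y)$, which
tends to $1/2$ as $y\downarrow0$. For large $n$, no interval of a given length $K$
can contain values taken by $n^{1/2}g(S_{i_1})$ on both events. Thus, for all $K$,
$$
\limsup_{n\to\infty}\ \sup_x\
\Prob\bigl(x\leq n^{1/2}g(S_{i_1})\leq x+K\bigr)\leq1/2.
$$
Take $r=1$, $a_1=1$ and $t_0\in\mathcal D\cap(\tau,t_1)$. Since
$n^{1/2}(g(S_{i_0})-g(t_0))$ is tight, $\limsup Q_n\leq1/2$. This
contradicts~(\ref{conc}), because $2\Phi(1)-1>0.68$.

{\it Step 3: $h$ is locally absolutely continuous.}
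Let the $t_l$ be in $\mathcal D$ and put $z_l=h(t_l)-h(t_{l-1})$. Then
$\Cov(V(a),B(t_0))=(e^{t_0}-1)\sum_la_lz_l$. By~(\ref{isom}) and the
Cauchy--Schwarz inequality, $(e^{t_0}-1)(\sum_la_lz_l)^2\leq2\theta^2\|a\|^2$. The
choice $a_l=z_l/\omega_l$ gives
\begin{equation}
\label{riesz}
\sum_lz_l^2/\omega_l\leq2\theta^2/(e^\tau-1).
\end{equation}
The case $r=1$ shows that $h$ extends continuously from $\mathcal D$ to
$(\tau,\infty)$. By Step~2, $g$ is then continuously differentiable and
$\mathcal D=(\tau,\infty)$.

We now use a criterion of F.~Riesz~\cite{RN}. A function $h$ on a compact interval
is absolutely continuous with $h'\in L^2$ if and only if the sums
$\sum_lz_l^2/(t_l-t_{l-1})$ are bounded over all partitions. Their supremum is then
$\int h'^2$. By~(\ref{riesz}), this applies on every compact subinterval of
$(\tau,\infty)$.

{\it Step 4: the bound on $\vartheta$.}
For $r=1$ and $a_1=1$,
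$$
\Var V(a)=h(t_1)^2(e^{t_1}-e^{t_0})+z_1^2(e^{t_0}-1).
$$
As $t_1\downarrow t_0$, we have $z_1^2/(t_1-t_0)\leq\int_{t_0}^{t_1}h'^2\to0$.
Divide~(\ref{isom}) by $t_1-t_0$ and pass to the limit. This gives
$|\vartheta(t_0)^2-\theta^2|\leq\epsilon\theta^2$. Since $\vartheta\geq0$, we
conclude that $|\vartheta-\theta|\leq\epsilon\theta$ on $(\tau,\infty)$.

{\it Step 5: the bound on $g''$.}
Fix $t\geq\tau+2$, and take $t_0=t-1$ and $t=t_1<\dots<t_r=t+1$. The vectors
$a'=(1,0,\dots,0)$ and $a=(0,a_2,\dots,a_r)$ are orthogonal for $\|\cdot\|$.
Polarization of~(\ref{isom}) therefore gives
$$
|\Cov(V(a'),V(a))|\leq\epsilon\theta^2\|a'\|\,\|a\|.
$$
This covariance equals $\gamma\sum_{l\geq2}a_lz_l$, where, by Step~4,
\begin{align*}
\gamma&=h(t)(e^t-1)-h(t-1)(e^{t-1}-1)\\
&\geq\frac{\theta e^t}{t}
\Bigl(0.9\,(1-e^{-t})-\frac{1.1\,t}{e(t-1)}\Bigr)\geq\frac{\theta e^t}{3t}.
\end{align*}
Also $\|a'\|^2\leq e^tt^{-2}$ and
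$\|a\|^2\leq e^{t+1}t^{-2}\sum_{l\geq2}a_l^2(t_l-t_{l-1})$. Since $3e^{1/2}<5$,
$$
\Bigl|\sum_{l\geq2}a_lz_l\Bigr|\leq\frac{5\epsilon\theta}{t}
\Bigl(\sum_{l\geq2}a_l^2(t_l-t_{l-1})\Bigr)^{1/2}.
$$
Choose $a_l=z_l/(t_l-t_{l-1})$ and apply Riesz's criterion again. We get
$\int_t^{t+1}h'^2\leq25\epsilon^2\theta^2/t^2$, and so
$\int_t^{t+1}s^2h'(s)^2ds\leq36\epsilon^2\theta^2$. With Step~4, this proves that
$\delta(\tau+2)\leq7\epsilon\theta$.
\CQFD

\noindent Theorem~\ref{limites} is proved first, since Theorem~\ref{normalite}
relies on it.

\paragraph{Proof of Theorem~\ref{limites}.}
By~(\ref{trunc}) and Lemma~\ref{lemexp}, $\est=\Theta(g')$ with probability
tending to one, and $\theta_n=\E\,\Theta(g')$. Under \Bd, (\ref{expansion}) follows
from~(\ref{poincare}) and Lemma~\ref{lemgrad} with $\delta=\delta(T)\to0$. Under the
second set of assumptions, Lemma~\ref{lemsecond} gives both~(\ref{expansion}) and
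$\theta_n=\theta\sum_jc_j+b_n+o(s_n)$. Lemma~\ref{lemnu} then yields (iii).

To prove (i), denote the rearranged coefficients by $u_j$. Along the subsequence,
choose $J_n\to\infty$ so slowly that $\sum_{j\leq J_n}(u_j-a_j)^2\to0$. Then
$\sum_{j\leq J_n}u_j(E_j-1)$ converges in $L^2$ to $\sum_ja_j(E_j-1)$. The
remaining sum is independent of it. Its variance tends to $1-\sum_ja_j^2$, and its
coefficients are at most $J_n^{-1/2}$ in absolute value. By Lyapunov's theorem it
has a Gaussian limit, possibly degenerate, and (i) follows.

By a diagonal argument, every subsequence has a further subsequence as in (i), and
$|a_1|=\lim m_n/s_n$ along it. If $m_n/s_n\to0$, all the limits are $\N(0,1)$.
Conversely, suppose that $\est$ has a nondegenerate Gaussian limit for some
normalization. Each $Z_a$ has variance one, so it is Gaussian by the convergence of
types theorem. By Cram\'er's decomposition theorem, its independent summand
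$a_1(E_1-1)$ is Gaussian or constant. Hence $a_1=0$, which proves (ii).
\CQFD

\paragraph{Proof of Theorem~\ref{normalite}.}
Under~(\ref{cond}), $m_n/s_n\to0$ and $k^{1/2}b_n$ is bounded. Theorem~\ref{limites}
then gives
\begin{equation}
\label{cltb}
(\est-\theta-b_n)/(\theta s_n)\tod\N(0,1),
\end{equation}
and~(\ref{clt}) follows.

Conversely, assume~(\ref{clt}). We first show that $k^{1/2}s_n$ is bounded.
Otherwise, along a subsequence,
\begin{equation}
\label{degen}
(\est-\theta)/s_n\to0\quad\mbox{in probability}.
\end{equation}
If \Bd\ holds or $k^{1/2}b_n$ is bounded, this contradicts
Theorem~\ref{limites}(i), because $Z_a$ is nondegenerate. This settles cases (b)
and (c).

In case (a), all the $c_j$ are nonnegative. By Lemma~\ref{lemsecond}, there is a
sign $\kappa\in\{-1,1\}$ such that $\kappa\beta\geq0$ eventually. Then
$\kappa(\Theta(g')-\theta\Theta(\iota))\geq0$, and Lemmas~\ref{lemnu}
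and~\ref{lemweibull} give
$$
\kappa\,\frac{\est-\theta}{\theta s_n}\geq U(E_1,\dots,E_{k-1})+o_P(1),
\qquad U(x)=\frac{\kappa}{s_n}\sum_{j<k}c_j(x_j-\nu_j).
$$
Let $P$ and $Q$ be the laws of $(E_j)_{j<k}$ and $(\nu_jE_j)_{j<k}$. Under $Q$, the
variable $U$ is centered, with variance at least $1/4$ and fourth moment at most
$C$. By H\"older's inequality, the mean of its positive part is bounded away from
zero. The Paley--Zygmund inequality then gives $Q(U>\epsilon)\geq\epsilon$ for an
absolute $\epsilon>0$. By Lemma~\ref{lemnu}, the relative entropy of $Q$ with
respect to $P$ is $\sum_j(\nu_j-1-\log\nu_j)\leq C$. Therefore
$Q(\Omega)\log(1/P(\Omega))\leq C+\log2$ for every event $\Omega$. It follows that
$P(U>\epsilon)$ is bounded away from zero, which contradicts~(\ref{degen}).

Thus $k^{1/2}s_n$ is bounded in all three cases. Lemmas~\ref{lemnu}
and~\ref{lemsecond} now give
$$
k^{1/2}(\est-\theta)=k^{1/2}b_n(1+o_P(1))+O_P(1),
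$$
so that $k^{1/2}b_n$ is bounded too. By Theorem~\ref{limites}(ii), $m_n/s_n\to0$.
Hence $k^{1/2}m_n\to0$ and~(\ref{cltb}) holds. Along any subsequence on which
$ks_n^2\to v'$ and $k^{1/2}b_n\to\lambda'$, the limit in~(\ref{clt}) is
$\N(\lambda',\theta^2v')$. So $v'=v$ and $\lambda'=\lambda$, which
proves~(\ref{cond}).
\CQFD

\paragraph{Proof of Theorem~\ref{berry}.}
We use the following case of Theorem~2.1 of Chen and Shao~\cite{CS}. For
$1\leq p\leq n$, let $\xi_p$ be a centered function of $E_p$, with
$\sum_p\E\xi_p^2=1$. Let $\xi=\sum_p\xi_p$, and let $R$ be an integrable function
of $(E_1,\dots,E_n)$. Then
$$
\sup_x|\Prob(\xi+R\leq x)-\Phi(x)|
\leq6.1\sum_p\E|\xi_p|^3+\E|\xi R|+\sum_p\E|\xi_p(R-\E_pR)|.
$$
Take $\xi_p=c_p(E_p-1)/s_n$ and $R=(G-\E G)/(\theta s_n)$, where $G$ is as in
Lemma~\ref{lemgrad} with $h=g'$. Then
$\xi+R=(\Theta(g')-\theta_n)/(\theta s_n)$. By the Cauchy--Schwarz inequality,
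(\ref{poincare}) and Lemma~\ref{lemgrad}, the last two terms are at most
$C\delta(T)/\theta$. Replacing $\Theta(g')$ by $\est$ adds at most $3/k$. Since
$\sum_j|c_j|^3/s_n^3\geq k^{-1/2}$, this proves (i).

The upper bound in (ii) follows from (i), because $\delta$ is nonincreasing and
$\sum_j|c_j|^3\leq m_ns_n^2$. The lower bound is trivial if
$\Delta(\tau)\geq\eta_0$. Otherwise, let $\eta\downarrow\Delta(\tau)$ in
Lemma~\ref{lemconverse}.

If \Bd\ holds, (i) gives the convergence stated in (iii). If \Bd\ fails, (ii)
provides $\eta>0$ such that $\Delta(\tau)>\eta$ for all large $\tau$. For each large
integer $\tau$, there are then $n$, $k$ and weights with $\log(n/k)\geq\tau$,
$m_n\leq s_n/\tau$ and $d_n(\alpha)>\eta$. Necessarily $k\geq\tau^2$. Extract a
sequence of such choices along which $n$ increases strictly. For the other values
of $n$, take $k=\lceil n^{1/2}\rceil$ and $A_j=jL_j$. We obtain an intermediate
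sequence and weights for which $m_n/s_n\to0$ but $d_n(\alpha)\not\to0$.
\CQFD

\paragraph{Proof of Corollary~\ref{coroscore}.}
Identify a vector $(x_j)_{j\leq k}$ with the step function
$y\mapsto x_{\lceil ky\rceil}$ on $(0,1)$. Let $\overline W(x)=x^{-1}\int_0^xW$. By
Hardy's inequalities, the linear maps $W\mapsto\overline W$ and
$(\alpha_j)\mapsto(A_j/j)$ have norm at most $2$ in $L^2$. If $W$ is continuous on
$[0,1]$ and $\alpha_i=W(i/k)$, then $(A_j/j)\to\overline W$ uniformly. By density
of the continuous functions, $(A_j/j)\to\overline W$ in $L^2$ whenever \Wc\ holds.
Fubini's theorem gives $\int\overline W=\mu(W)$ and
$\int\overline W^2=\sigma^2(W)$.

The step functions $(L/L_j)$ and $(\nu_j)$ are uniformly bounded and tend to $1$
pointwise. Hence $(LDc_j)\to\overline W$ in $L^2$ and, by Lemma~\ref{lemnu},
$$
\frac{LD}{k}=\frac1k\sum_{j<k}LDc_j\nu_j\to\mu(W).
$$
Therefore $(kc_j)\to\overline W/\mu(W)$ in $L^2$. Convergence of the norms gives
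$ks_n^2\to v$. Uniform integrability of the squares gives $km_n^2\to0$. Part (i)
now follows from Theorem~\ref{normalite}, case (c).

For (ii), write $g'=\theta\iota+r$ and $\eta_n=\sup_{s\geq T}|sr(s)|$, so that
$\eta_n\to0$. We have $\Theta(r)=D^{-1}\sum_{i<k}\alpha_i\int_{S_k}^{S_i}r_T$.
Hence, almost everywhere,
$$
|\partial_p\Theta(r)|\leq\frac{2\eta_n}{T|D|}\cdot\frac1p\sum_{i\leq p}|\alpha_i|.
$$
By~(\ref{poincare}) and Hardy's inequality,
$\Var\Theta(r)\leq C\eta_n^2(TD)^{-2}\sum_i\alpha_i^2=o(1/k)$. Together with
Lemma~\ref{lemweibull}, this gives~(\ref{expansion}), and Lyapunov's theorem gives
the Gaussian limit. Finally, Lemma~\ref{lemexp} and~(\ref{ratio}) show that
$|\E\,\Theta(r)|\leq C\eta_nk^{1/2}s_n\to0$, while $\E\,\Theta(\iota)\to1$ by
Lemma~\ref{lemweibull}. Thus $\theta_n\to\theta$.
\CQFD

\paragraph{Proof of Corollary~\ref{corozipf}.}
As observed in~\cite{GG08}, $\hat\theta_n^Z$ is the estimator~(\ref{deftheta}) with
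weights $\alpha_i=\phi_i-\bar\phi$, where $\phi_i=L\log(1+\log(k/i)/L)$ and
$\bar\phi$ is the mean of $\phi_1,\dots,\phi_{k-1}$. For $x\in(0,1)$, we have
$0\leq\phi_{\lceil kx\rceil}\leq\log(1/x)$ and
$\phi_{\lceil kx\rceil}\to\log(1/x)$. By dominated convergence, \Wc\ holds with
$W(x)=\log(1/x)-1$. Then $\overline W(x)=\log(1/x)$, so that $\mu(W)=1$ and
$\sigma^2(W)=2$.
\CQFD

\paragraph{Proof of Corollary~\ref{coropower}.}
The estimator is unchanged when the weights are rescaled, so we take
$\alpha_i=i^{-q}$. Then $Dc_j=w_j/L_j$ for $j<k$, and $w_j\sim j^{-q}/(1-q)$. By
dominated convergence,
$$
LDk^{q-1}=\frac1k\sum_{i<k}(i/k)^{-q}\phi_i\to\int_0^1x^{-q}\log(1/x)dx
=(1-q)^{-2}.
$$

Let $q=1/2$. The function $1/(x\log^2(n/x))$ decreases on $[1,k]$. Hence
$$
\Sigma_n:=\sum_{j<k}\frac1{jL_j^2}
=\frac1L-\frac1{\log n}+O\Bigl(\frac1{\log^2n}\Bigr)\sim\frac{\log k}{L\log n},
$$
and the largest term of this sum is $1/\log^2n=o(\Sigma_n)$. Since $jw_j^2\to4$, we
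get $m_n/s_n\to0$ and $D^2s_n^2\sim4\Sigma_n$. In other words,
$s_n^2\sim L\log k/(4k\log n)$. As $\log n=L+\log k$, we have $ks_n^2\to\infty$, and
so $b_n=o(s_n)$. Theorem~\ref{limites} gives the first claim.

Let $1/2<q<1$. For $j<k$, the ratio $\log n/L_j$ is at most $1+\log j$, and it tends
to $1$ for fixed $j$. Hence $(Dc_j\log n)_j\to(w_j)_j$ in $\ell^2$. In particular,
$k^{1/2}s_n$ is of order
$$
k^{q-1/2}L/\log n\geq k^{q-1/2}/(1+\log k),
$$
so that again $b_n=o(s_n)$. Lemmas~\ref{lemnu} and~\ref{lemsecond} give
$$
D\log(n)\,(\hat\theta_n^{(q)}-\theta)
=\theta\sum_{j<k}(Dc_j\log n)(E_j-\nu_j)+o_P(1).
$$
Finally, $\nu_j\to j\log(1+1/j)$ for fixed $j$, and $|\nu_j-1|\leq1/(2j)$. The sum
therefore converges in $L^2$ to the stated series. This series is not Gaussian, by
Cram\'er's theorem.
\CQFD

\end{document}
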